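\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\Lu}{\mathrm{L}}
\newcommand{\Ru}{\mathrm{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Matrix--Vector Lower Bound for Approximate Projections onto the Tangent Cone to the Variety of Third-Order Tensors of Bounded Tensor-Train Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matrix--vector lower bound for approximate projections}
\institute{}
\maketitle

\begin{abstract}
Vermeylen, Olikier, and Van Barel (2023) gave an approximate projection onto the tangent cone to the variety of third-order tensors of bounded tensor-train rank. When the third mode is short, its angle constant is $\sqrt{s/m}$, where $s$ is the second rank gap and $m$ is the third dimension minus the second rank of the base point. This constant can be approached with a number of matrix--vector products with the left unfolding that is logarithmic in the dimensions. It is proven that, if both rank gaps are positive and the first two dimensions are sufficiently (exponentially) large, then every adaptive randomized algorithm limited to such products needs, up to a polynomial factor, $\exp(\Omega(s^4/m^2))$ of them to gain a fixed factor and $\exp(\Omega(sm))$ of them to gain a fixed additive term. Thus, in this model, the constant is asymptotically optimal once $s$ is polynomially larger than $\sqrt m$. For every $s$, the exponent $sm$ is that of exhaustive search. For smaller first two dimensions, the bounds are capped at a fixed power of those dimensions. No complexity assumption is used.
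\end{abstract}

\section{Introduction}
Line-search methods on a low-rank variety need directions in the tangent cone that are well aligned with the negative gradient \cite{SU}. We study the cost of such directions on the variety $\R^{n_1\times n_2\times n_3}_{\le(k_1,k_2)}$ of tensors of tensor-train rank (TT-rank) at most $(k_1,k_2)$. Let $X$ have TT-rank $(r_1,r_2)$, let $T$ be the tangent cone to the variety at $X$, and set
\[
s_1:=k_1-r_1,\quad s:=k_2-r_2,\quad m:=n_3-r_2,\quad \delta:=\frac sm,\quad N:=\min\{n_1-r_1,n_2\}.
\]
We assume throughout that $1\le s_1\le n_1-r_1$ and $1\le s\le m$. All points of $T$ nearest to a tensor $Y$ have the same norm, denoted by $\|\PT Y\|$. If it is nonzero, then the quality of $\tilde Y\in T$ is measured by
\begin{equation}
\label{eq:angle}
\omega(Y,\tilde Y):=\frac{\langle Y,\tilde Y\rangle}{\|\PT Y\|\,\|\tilde Y\|}\le1,\qquad \omega(Y,0):=0.
\end{equation}
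A lower bound on \eqref{eq:angle} is an \emph{angle condition} \cite[Definition~2.5]{SU}. We say that an algorithm \emph{guarantees} $\omega$ if, for every $Y$ with $\|\PT Y\|\ne0$, its output satisfies $\omega(Y,\tilde Y)\ge\omega$ with probability at least $\frac12$.

Improving on Kutschan \cite[\S5.4]{K19}, Vermeylen, Olikier, and Van Barel \cite{VOV} showed that two truncated SVDs guarantee $\sqrt{\max\{s_1/(n_1-r_1),\delta\}}$. Up to reversing the modes, we may assume that this equals $\sqrt\delta$. Their algorithm continues with alternating SVDs, and it does much better than $\sqrt\delta$ on their random examples. One may therefore ask whether more iterations, restarts, or some other use of the same operations can guarantee more.

To make the question precise, let $Y^\Lu\in\R^{n_1\times n_2n_3}$ be the left unfolding of $Y$. A \emph{$q$-product algorithm}, where $q\ge1$, knows $X$ and $(k_1,k_2)$, accesses $Y$ only through at most $q$ exact products $Y^\Lu v$ or $(Y^\Lu)^\top u$, and outputs $\tilde Y\in T$. It may be randomized, may choose arbitrary vectors adaptively, and pays nothing for any other (measurable) computation. With a Krylov method for the SVD, the projection of \cite{VOV} guarantees $(1-\varepsilon)\sqrt\delta$ with $q=2r_1+O(s_1\varepsilon^{-1/2}\log(2n_1n_2n_3))$; see Proposition~\ref{prop:upper}.

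We prove that, at every $X$ and for every $\varepsilon\in(0,1]$,
\begin{align}
\text{guaranteeing }(1+\varepsilon)\sqrt\delta\ &\text{ requires }\ q\ge\frac{\min\{N^c,\exp(c\,\varepsilon^4s^4/m^2)\}}{2s_1m},\label{eq:mult}\\
\text{guaranteeing }\sqrt\delta+\varepsilon\ &\text{ requires }\ q\ge\frac{\min\{N^c,\exp(c\,\varepsilon^8sm)\}}{2s_1m},\label{eq:add}
\end{align}
where $c>0$ is an absolute constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). These bounds concern formats with two long modes and a short one. If $s\ge m^{1/2+a}$ for a fixed $a>0$ and $N$ is large enough, then by \eqref{eq:mult} the cost jumps from polynomial to exponential exactly at the constant of \cite{VOV}. The exponent $sm$ in \eqref{eq:add} is optimal for every $s$, up to a factor depending on $\varepsilon$ (Proposition~\ref{prop:upper}). For $s=O(\sqrt m)$, we bound the best constant attainable with few products but do not determine it.

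Earlier negative results are of other kinds. For $X=0$ and $(k_1,k_2)=(1,1)$, $\|\PT Y\|$ is the spectral norm of $Y$. It is NP-hard to compute \cite{HL}. It is also hard to approximate, within a constant under a hypothesis on 3-SAT \cite{HM}, and within roughly the fourth root of the dimension under a low-degree conjecture \cite{THZ}. The examples of \cite{FG} concern the residual of specific Tucker algorithms. None of these results locates the best angle constant. Matrix--vector lower bounds for matrix approximation \cite{SER,Z+} are polynomial in the rank, the inverse accuracy, and the logarithm of the dimension. Those of \cite{MSW} are exponential in the order of the tensor and allow only Kronecker-structured vectors, whereas here the order is three and the vectors are arbitrary.

Our hard instance is a random subspace with a hidden matrix of rank $s$. It adapts the quiet planting of Bandeira, Kunisky, and Wein \cite{BKW}, whose hardness result is conditional and rests on the moments of the overlap between two independent planted objects. We also use the known technique of describing the unexplored part of a rotationally invariant matrix after adaptive products \cite{SER,BHSW}. The main new step is to reduce an arbitrary adaptive algorithm to a nearly triangular linear system whose inverse is controlled by such overlap moments. This is what makes the bound unconditional.

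Section~\ref{sec:prelim} collects the tools, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the upper bounds with which it is compared.

\section{Preliminaries}
\label{sec:prelim}
Section~\ref{sec:random} contains two estimates on random projections. Section~\ref{sec:cone} recalls the description of $T$ and turns an orthogonal projection into an input tensor. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm of a matrix. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Random Orthogonal Projections}
\label{sec:random}
Let $\St(s,m)$ be the set of $m\times s$ matrices with orthonormal columns. For $V\in\St(s,m)$, let $P_V:=VV^\top$ and $P_V^\perp:=I_m-P_V$. By the usual volume argument, for every $t\in(0,1]$, $\St(s,m)$ contains a $t$-net for $\|\cdot\|_2$ with at most $(3/t)^{sm}$ points. ``Uniform'' always refers to the orthogonally invariant distribution.

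Given $n\in\mathbb N$, we identify $\R^{n\times m}$ with $\R^D$, where $D:=nm$. For an orthogonal projection $\Pi$ on this space, let
\[
\nu(\Pi):=\max\{\|\Pi\theta\|\mid\theta\in\R^{n\times m},\ \|\theta\|=1,\ \rank\theta\le s\}.
\]

\begin{lemma}
\label{lem:null}
If $\Pi$ is uniform of rank $d=\gamma D\ge1$, then $\nu(\Pi)\le\sqrt\delta+9\sqrt\gamma$ with probability at least $1-2(3/\sqrt\gamma)^{sm}e^{-d/2}$.
\end{lemma}

\begin{proof}
We may assume that $t:=\sqrt\gamma\le\frac19$. The largest singular value of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b+u$ and, if $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-u$, each with probability at least $1-e^{-u^2/2}$ \cite[Theorem~II.13]{DS}. Realize the range of $\Pi$ as that of a standard Gaussian $G\in\R^{D\times d}$. The map $R_V:\theta\mapsto\theta P_V$ is an orthogonal projection of rank $\delta D$. Take $u=\sqrt d$. With the stated probability, every $V$ in a $t$-net satisfies
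\[
\|\Pi R_V\|_2=\|R_V\Pi\|_2\le\frac{\|R_VG\|_2}{\sigma_{\min}(G)}\le\frac{\sqrt\delta+2t}{1-2t}\le\sqrt\delta+8t.
\]
Every unit $\theta$ of rank at most $s$ is of the form $wV^\top$ with $\|w\|=1$, and replacing $V$ by a nearest net point moves $\theta$ by at most $t$.
\qed
\end{proof}

For $z>0$, define
\[
\tau(z):=\frac{\sqrt z}{s}+\frac{z}{s^2}.
\]

\begin{lemma}
\label{lem:moment}
There is an absolute constant $c_1\ge1$ with the following property. Let $C_{ab}\in\R^{\ell\times\ell}$, $1\le a,b\le m$, be fixed matrices with $\sum_{a,b}C_{ab}C_{ab}^\top\preceq\frac2mI_\ell$. Let $V$ be uniform on $\St(s,m)$, $\Delta:=\delta^{-1}P_V-I_m$, and $K:=\sum_{a,b}\Delta_{ab}C_{ab}$. Then, for every integer $j\ge1$,
\[
\E\|K^j\|^2\le\ell\,(c_1\tau(j))^j.
\]
\end{lemma}

\begin{proof}
For a word $\mathbf a$ of $j$ index pairs, let $\Delta_{\mathbf a}$ and $C_{\mathbf a}$ be the corresponding ordered products, so that $K^j=\sum_{\mathbf a}\Delta_{\mathbf a}C_{\mathbf a}$. Applying the hypothesis $j$ times gives $\sum_{\mathbf a}C_{\mathbf a}C_{\mathbf a}^\top\preceq(2/m)^jI_\ell$. With $\Sigma_{\mathbf{ab}}:=\E\Delta_{\mathbf a}\Delta_{\mathbf b}$, it follows that
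\begin{equation}
\label{eq:words}
\E\|K^j\|^2=\sum_{\mathbf a,\mathbf b}\Sigma_{\mathbf{ab}}\langle C_{\mathbf a},C_{\mathbf b}\rangle\le\|\Sigma\|_2\sum_{\mathbf a}\|C_{\mathbf a}\|^2\le\|\Sigma\|\,\ell\,(2/m)^j.
\end{equation}
If $(V',\Delta')$ is an independent copy of $(V,\Delta)$, then
\[
\|\Sigma\|^2=\E\langle\Delta,\Delta'\rangle^{2j},\qquad
\langle\Delta,\Delta'\rangle=\frac m{s^2}\big(m\|V'^\top V\|^2-s^2\big).
\]
Realize $V$ as the polar factor of a standard Gaussian $G\in\R^{m\times s}$. Since $V$ is independent of $G^\top G$, we have $\E[GG^\top\mid V]=mP_V$. Hence $m\|V'^\top V\|^2=\E[Z\mid V,V']$, where $Z:=\|V'^\top G\|^2$ is chi-squared with $s^2$ degrees of freedom. Integrating the tail bound $\Prob(|Z-s^2|\ge2s\sqrt u+2u)\le2e^{-u}$ of \cite[Lemma~1]{LM} gives $(\E|Z-s^2|^{2j})^{1/(2j)}=O(s\sqrt j+j)$. By Jensen's inequality, $\|\Sigma\|^{1/j}=O(m\tau(j))$, and \eqref{eq:words} yields the claim.
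\qed
\end{proof}

\subsection{The Tangent Cone to the Low-Rank Variety}
\label{sec:cone}
As in \cite{VOV}, a dot contracts the last index of one factor with the first index of the next. The unfolding $(\cdot)^\Lu$ merges the last two modes and $(\cdot)^\Ru$ merges the first two. The TT-rank of $X$ is $(\rank X^\Lu,\rank X^\Ru)$. Fix minimal decompositions
\[
X=X_1'\cdot X_2'\cdot X_3=X_1\cdot X_2''\cdot X_3''
\]
in which $X_1'$ and $(X_2')^\Ru$ have orthonormal columns, and $(X_2'')^\Lu$ and $X_3''$ have orthonormal rows. These factors are empty if $X=0$. We call $U\in\St(s_1,n_1)$ \emph{admissible} if $U^\top X_1'=0$, and $V\in\St(s,n_3)$ \emph{admissible} if $X_3''V=0$.

By \cite[Theorem~2.6]{K18}, in the form of \cite[Lemma~2]{VOV}, $T$ is the union over all admissible $(U,V)$ of the linear spaces $T(U,V)$ formed by the tensors
\begin{equation}
\label{eq:cone}
\begin{split}
&W_1\cdot X_2''\cdot X_3''+X_1'\cdot W_2\cdot X_3''+X_1'\cdot X_2'\cdot W_3\\
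&\qquad+U\cdot V_2\cdot X_3''+X_1'\cdot U_2\cdot V^\top+U\cdot Z_2\cdot V^\top
\end{split}
\end{equation}
with $W_1^\top X_1'=0$, $W_3X_3''^\top=0$, $V_2^\Lu((X_2'')^\Lu)^\top=0$, and $(U_2^\Ru)^\top(X_2')^\Ru=0$. The six terms range over mutually orthogonal subspaces. Let $Y_0$ be the orthogonal projection of $Y$ onto the sum of the first three, and let
\[
A:=(Y\cdot X_3''^\top)^\Lu P^\perp_{((X_2'')^\Lu)^\top},\qquad
B:=P^\perp_{(X_2')^\Ru}(X_1'^\top\cdot Y)^\Ru.
\]
Projecting term by term, as in \cite[Proposition~1]{VOV}, shows that the orthogonal projection $Y_\parallel(U,V)$ of $Y$ onto $T(U,V)$ has squared norm $F(U,P_V)$, where
\[
F(U,Q):=\|Y_0\|^2+\|U^\top A\|^2+\|BQ\|^2+\|U^\top\cdot Y\cdot Q\|^2.
\]
Consequently,
\begin{equation}
\label{eq:max}
\|\PT Y\|^2=\max_{U,V\text{ admissible}}F(U,P_V),\qquad
\omega(Y,Y_\parallel(U,V))=\frac{\sqrt{F(U,P_V)}}{\|\PT Y\|}.
\end{equation}

\begin{lemma}
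\label{lem:embed}
Suppose that $N\ge s_1nm$. With every orthogonal projection $\Pi$ on $\R^{n\times m}$, one can associate a tensor $Y=Y_\Pi$ such that:
\begin{enumerate}
\item $\|\PT Y\|=\sqrt{s_1}\,\nu(\Pi)$;
\item a product with $Y^\Lu$ or $(Y^\Lu)^\top$ can be computed from $s_1$ products with $\Pi$;
\item for every given $\tilde Y\in T$, $\langle Y,\tilde Y\rangle$ can be computed from $s_1^2$ products with $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $E_1\in\St(s_1D,n_1)$ and $E_3\in\St(m,n_3)$ with $E_1^\top X_1'=0$ and $X_3''E_3=0$. For $v\in\R^{n_2\times n_3}$, let $v_1,\dots,v_{s_1}$ be its first $s_1$ blocks of $n$ rows, and define
\[
Y^\Lu\operatorname{vec}(v):=E_1\big[\Pi(v_1E_3);\dots;\Pi(v_{s_1}E_3)\big],
\]
where the bracket stacks $s_1$ vectors of $\R^D$. The second claim is immediate.

Since $X_1'^\top\cdot Y=0$ and $Y\cdot X_3''^\top=0$, the tensor $Y$ is orthogonal to the first five terms of \eqref{eq:cone}. Thus $\langle Y,\tilde Y\rangle=\langle U^\top\cdot Y\cdot V,Z_2\rangle$ for $\tilde Y$ as in \eqref{eq:cone}, which gives the third claim. It also follows that $F(U,P_V)=\|U^\top(Y\cdot P_V)^\Lu\|^2$.

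The admissible $V$ are the matrices $E_3\bar V$ with $\bar V\in\St(s,m)$. The matrix $(Y\cdot P_V)^\Lu$ has its range in that of $E_1$. Its nonzero singular values are those of $\theta\mapsto\Pi(\theta P_{\bar V})$, each repeated $s_1$ times. Maximizing over $U$ and then over $\bar V$ in \eqref{eq:max} proves the first claim.
\qed
\end{proof}

\section{The Proposed Lower Bound}
\label{sec:lower}
We first show that products with $\Pi$ do not detect a hidden matrix of rank $s$ (Proposition~\ref{prop:hide}). The bound on the angle constant (Theorem~\ref{thm:main}) then follows from Lemmas~\ref{lem:null} and~\ref{lem:embed}.

Let $\Prob_0$ be the uniform distribution on the orthogonal projections of rank $d=\gamma D$. For a fixed unit $\theta$, the variable $\|\Pi\theta\|^2$ has under $\Prob_0$ the $\mathrm{Beta}(\frac d2,\frac{D-d}2)$ density, denoted by $f_0$. Let $\Lambda\subset(0,1)$ be a closed interval of positive length. Draw $V\in\St(s,m)$, a unit $w\in\R^{n\times s}$, and $\lambda\in\Lambda$ uniformly and independently. Set $\theta:=wV^\top$, and draw $\Pi$ from $\Prob_0$ conditioned on $\|\Pi\theta\|^2=\lambda$. Formally, the resulting distribution $\Prob_1$ of $\Pi$ is defined by
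\begin{equation}
\label{eq:planted}
\frac{d\Prob_1}{d\Prob_0}(\Pi):=\E_{V,w}\,\frac{\mathbf 1_\Lambda(\|\Pi\theta\|^2)}{|\Lambda|\,f_0(\|\Pi\theta\|^2)}.
\end{equation}
Under $\Prob_1$, we have $\nu(\Pi)^2\ge\min\Lambda$ almost surely.

\begin{proposition}
\label{prop:hide}
There are absolute constants $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $p\ge\max\{2,m\}$, and suppose that
\begin{gather}
n\ge p^{C_0},\qquad\tfrac1p\le\gamma\le\tfrac12,\qquad\Lambda\subseteq[\gamma,1-\tfrac1p],\nonumber\\
(\max\Lambda)^2\,\tau(\log p)\le c_0\gamma.\label{eq:hyp}
\end{gather}
Then, for every adaptive randomized algorithm that computes at most $p$ products with $\Pi$, every event $\mathcal A$ determined by its output satisfies
\[
\Prob_1(\mathcal A)\ge\Prob_0(\mathcal A)-0.002.
\]
\end{proposition}

\begin{proof}
Let $\eta:=10^{-3}$. We call a scalar, vector, or matrix \emph{moderate} if its norm is at most $p^{O(1)}$, and \emph{negligible} if its norm is at most $p^{O(1)}n^{-1/2}$. We write $a\approx b$ if $a-b$ is negligible. The implied exponents do not depend on $C_0$, which is chosen last. Hence the negligible quantities below are smaller than any prescribed absolute constant. A moderate multiple of a negligible quantity is negligible, and so is a sum of moderately many of them.

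\smallskip\noindent\emph{Step 1: the transcript.}
By conditioning on its random seed, we may assume that the algorithm is deterministic. The span $S_t$ of the first $t$ queries and answers is invariant under $\Pi$, and $\Pi$ is known on it because $\Pi^2=\Pi$. We may therefore assume that the $t$th query is a unit vector $x_t\perp S_{t-1}$, and that the number of queries is a fixed even number $\ell$ with $2\le\ell\le p+1$. Write
\[
\Pi x_t=\gamma_tx_t+\sqrt{\gamma_t(1-\gamma_t)}\,y_t,\qquad\gamma_t:=\langle x_t,\Pi x_t\rangle.
\]
Whenever all $\gamma_t$ lie in $(0,1)$, the vectors $x_1,y_1,\dots,x_\ell,y_\ell$ are orthonormal, and
\[
u_t:=\sqrt{\gamma_t}\,x_t+\sqrt{1-\gamma_t}\,y_t,\qquad v_t:=\sqrt{1-\gamma_t}\,x_t-\sqrt{\gamma_t}\,y_t
\]
lie in the range and in the kernel of $\Pi$, respectively.

Under $\Prob_0$, given the first $t$ answers, the restriction of $\Pi$ to $S_t^\perp$ is uniform of rank $d-t$. This follows by induction, since conditioning on $\Pi x_t$ preserves invariance under the orthogonal maps that fix $S_t$ pointwise. In particular, given the first $t-1$ answers, $\gamma_t$ has distribution $\mathrm{Beta}(\frac{d-t+1}2,\frac{D-d-t+1}2)$, so $\gamma_t\in(0,1)$ almost surely, and $y_t$ is uniform on the unit sphere of $(S_{t-1}+\R x_t)^\perp$.

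Let $H:=(x_t,y_t,\gamma_t)_{t\le\ell}$ be the transcript. For a fixed unit $\theta$, put $\alpha:=\sum_t\langle u_t,\theta\rangle^2$ and $\beta:=\sum_t\langle v_t,\theta\rangle^2$. Under $\Prob_0$ and given $H$, the variable $\|\Pi\theta\|^2$ is distributed as $\alpha+(1-\alpha-\beta)\,\mathrm{Beta}(\frac{d-\ell}2,\frac{D-d-\ell}2)$. If $\alpha<\lambda<1-\beta$, then its density at $\lambda$, divided by $f_0(\lambda)$, equals
\begin{equation}
\label{eq:L}
L:=\frac{\mathrm B(\frac d2,\frac{D-d}2)}{\mathrm B(\frac{d-\ell}2,\frac{D-d-\ell}2)}\,
\frac{\big(1-\frac\alpha\lambda\big)^{\frac{d-\ell}2-1}\big(1-\frac\beta{1-\lambda}\big)^{\frac{D-d-\ell}2-1}}{(\lambda(1-\lambda))^{\ell/2}\,(1-\alpha-\beta)^{\frac D2-\ell-1}},
\end{equation}
where $\mathrm B$ is the beta function. Set $L:=0$ otherwise.

For the rest of the proof, $H$ is drawn under $\Prob_0$, independently of $(V,w,\lambda)$, and $\theta=wV^\top$. Conditioning \eqref{eq:planted} on $H$ gives $\Prob_1(\mathcal A)\ge\E[\mathbf 1_{\mathcal A}L]$. It therefore suffices to prove that, with probability at least $1-\eta$ over $(H,V)$,
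\begin{equation}
\label{eq:goal}
\E_wL\ge1-\eta\quad\text{for all }\lambda\in\Lambda.
\end{equation}

\smallskip\noindent\emph{Step 2: typical transcripts.}
View $x_t$ and $y_t$ as $n\times m$ matrices. We claim that, with probability at least $1-\eta/2$, for all $t$ and $t'$,
\begin{equation}
\label{eq:typical}
\gamma_t\approx\gamma,\qquad y_t^\top y_t\approx\tfrac1mI_m,\qquad y_t^\top y_{t'}\approx0\ \ (t<t'),\qquad x_t^\top y_{t'}\approx0\ \ (t\le t').
\end{equation}
The variable $\gamma_t$ has mean $\gamma+O(\ell/D)$ and variance $O(1/D)$. Each entry of the last two matrices is a linear functional of $y_{t'}$, of norm at most one, that is determined by the first $t'-1$ answers. Its mean square is thus at most $1/(D-2\ell)$. Finally, realize $y_t$ as $G'/\|G'\|$, where $G\in\R^{n\times m}$ is a fresh standard Gaussian matrix and $G'$ is its projection onto $(S_{t-1}+\R x_t)^\perp$. We have $\E\|G-G'\|^2\le2\ell$ and $\E\|G^\top G/n-I_m\|^2=m(m+1)/n$. If $G-G'$ is moderate and $G^\top G/n\approx I_m$, then $G'^\top G'/n\approx I_m$, and dividing by the trace gives $y_t^\top y_t\approx I_m/m$. Markov's inequality and a union bound over moderately many events prove the claim. From now on, fix $H$ satisfying \eqref{eq:typical}.

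\smallskip\noindent\emph{Step 3: a nearly triangular system.}
Given $V$, choose a subspace $\mathcal S\subset\R^{n\times s}$ of dimension $2\ell$ containing all $x_tV$ and $y_tV$, and identify it isometrically with $\R^{2\ell}$. Let $\Phi,\Psi\in\R^{2\ell\times\ell}$ have columns $x_tV/\sqrt\delta$ and $y_tV/\sqrt\delta$, respectively, and let $K:=\Phi^\top\Psi$. Since $\delta\ge1/p$, the matrices $\Phi$ and $\Psi$ are moderate. By \eqref{eq:typical},
\begin{equation}
\label{eq:triangular}
\Psi^\top\Psi\approx I_\ell,\qquad K\approx K_0,
\end{equation}
where $K_0$ is the strictly lower triangular part of $K$.

Because $\tr(x_t^\top y_{t'})=0$ for all $t$ and $t'$, we have
\[
K_{tt'}=\langle x_t^\top y_{t'},\delta^{-1}P_V\rangle=\langle x_t^\top y_{t'},\Delta\rangle,\qquad\Delta:=\delta^{-1}P_V-I_m.
\]
Let $M_a\in\R^{n\times\ell}$ collect the $a$th columns of $x_1,\dots,x_\ell$, and let $N_a$ collect those of $y_1,\dots,y_\ell$. Then $K=\sum_{a,b}\Delta_{ab}C_{ab}$, where $C_{ab}:=M_a^\top N_b$ does not depend on $V$. Orthonormality of the queries gives $\sum_aM_a^\top M_a=I_\ell$. By \eqref{eq:typical}, the Gram matrix of the columns of $[N_1,\dots,N_m]$ is $\approx\frac1mI_{m\ell}$, whence $\sum_bN_bN_b^\top\preceq\frac2mI_n$. Thus $\sum_{a,b}C_{ab}C_{ab}^\top\preceq\frac2mI_\ell$, and Lemma~\ref{lem:moment} applies.

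Let $h:=\lceil\log_2(16\ell/\eta)\rceil$. Then $h\le c_2\log p$ for an absolute constant $c_2\ge1$. Set $c_0:=1/(4c_1c_2)$ and $\bar\mu:=(2c_0/\tau(\log p))^{1/2}$. For $1\le j\le h$, we have $\tau(j)\le c_2\tau(\log p)$, and hence
\[
\E_V\|(\bar\mu K)^j\|^2\le\ell\,2^{-j}.
\]
By Markov's inequality, with probability at least $1-\eta/2$ over $V$,
\begin{equation}
\label{eq:powers}
\sum_{j=1}^h\|(\bar\mu K)^j\|^2\le\frac{4\ell}\eta,\qquad\|(\bar\mu K)^h\|\le\frac12.
\end{equation}
Fix such a $V$ and any $\lambda\in\Lambda$, and define
\[
\mu:=\frac{\lambda-\gamma}{\sqrt{\gamma(1-\gamma)}},\qquad\sigma:=\sqrt{\frac{\lambda(1-\lambda)}{\gamma(1-\gamma)}}.
\]
The numbers $\mu$, $\sigma$, and $\sigma^{-1}$ are moderate. Moreover, $\mu^2\le2\lambda^2/\gamma\le\bar\mu^2$ by \eqref{eq:hyp}. By \eqref{eq:powers}, the matrix
\[
(I_\ell-\mu K)^{-1}=\big(I_\ell-(\mu K)^h\big)^{-1}\sum_{j=0}^{h-1}(\mu K)^j
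\]
exists and is moderate. Since
\[
1=\det(I_\ell-\mu K_0)=\det(I_\ell-\mu K)\det\big(I_\ell+\mu(I_\ell-\mu K)^{-1}(K-K_0)\big),
\]
it follows from \eqref{eq:triangular} that $\det(I_\ell-\mu K)\approx1$.

\smallskip\noindent\emph{Step 4: expansion of the likelihood ratio.}
Let $g\in\R^{2\ell}$ be the orthogonal projection of $\sqrt{ns}\,w$ onto $\mathcal S$, and let $\xi:=\Phi^\top g$ and $\zeta:=\Psi^\top g$. Since $ns=\delta D$, we have $\xi_t=\sqrt D\langle x_t,\theta\rangle$ and $\zeta_t=\sqrt D\langle y_t,\theta\rangle$. In particular, $L$ depends on $w$ only through $g$.

Suppose that $g$ is moderate. Then $D(\alpha+\beta)=\|\xi\|^2+\|\zeta\|^2$ is moderate, and
\[
D\alpha\approx\|\sqrt\gamma\,\xi+\sqrt{1-\gamma}\,\zeta\|^2,\qquad D\beta\approx\|\sqrt{1-\gamma}\,\xi-\sqrt\gamma\,\zeta\|^2.
\]
The ratio of beta functions in \eqref{eq:L} equals
\[
\prod_{i=1}^{\ell/2}\Big(\frac d2-i\Big)\Big(\frac{D-d}2-i\Big)\Big/\prod_{i=1}^{\ell}\Big(\frac D2-i\Big),
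\]
so its logarithm is $\approx\frac\ell2\log(\gamma(1-\gamma))$. Using $\log(1-z)=-z+O(z^2)$ in the other factors, we obtain
\[
\log L\approx-\ell\log\sigma+\frac12\Big(\|\xi\|^2+\|\zeta\|^2-\frac\gamma\lambda D\alpha-\frac{1-\gamma}{1-\lambda}D\beta\Big).
\]
Comparing the coefficients of $\|\xi\|^2$, $\langle\xi,\zeta\rangle$, and $\|\zeta\|^2$ shows that
\[
\frac\gamma\lambda\|\sqrt\gamma\,\xi+\sqrt{1-\gamma}\,\zeta\|^2+\frac{1-\gamma}{1-\lambda}\|\sqrt{1-\gamma}\,\xi-\sqrt\gamma\,\zeta\|^2=\|\xi\|^2+\frac{\|\zeta-\mu\xi\|^2}{\sigma^2}.
\]
On the ball $\|g\|^2<ns$, the density of $g$ is
\[
\varphi(g)=\frac{\Gamma(ns/2)}{\Gamma(ns/2-\ell)\,(\pi ns)^\ell}\Big(1-\frac{\|g\|^2}{ns}\Big)^{ns/2-\ell-1},
\]
and so $\log\varphi(g)\approx-\ell\log(2\pi)-\frac12\|g\|^2$. Altogether, uniformly for $g$ in any ball of moderate radius,
\begin{equation}
\label{eq:expansion}
\log(L\varphi(g))\approx-\ell\log(2\pi\sigma)-\frac12\Big(\|g\|^2-\|\zeta\|^2+\frac{\|\zeta-\mu\xi\|^2}{\sigma^2}\Big).
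\end{equation}

\smallskip\noindent\emph{Step 5: a change of variables.}
Define
\[
J:=\big(I_{2\ell}+(\sigma^{-1}-1)\Psi\Psi^\top\big)\big(I_{2\ell}-\mu\Psi\Phi^\top\big).
\]
The first factor is symmetric. By \eqref{eq:triangular}, it has $\ell$ eigenvalues equal to $1$ and $\ell$ eigenvalues $\approx\sigma^{-1}$. The second factor has determinant $\det(I_\ell-\mu K)$ and inverse $I_{2\ell}+\mu\Psi(I_\ell-\mu K)^{-1}\Phi^\top$. By Step~3, $J^{-1}$ is therefore moderate and $\log\det J\approx-\ell\log\sigma$.

On the set $\mathcal B:=\{g\mid\|Jg\|^2\le4\ell/\eta\}$, the vector $g$ is thus moderate, and \eqref{eq:triangular} gives
\[
Jg\approx g-\Psi\zeta+\sigma^{-1}\Psi(\zeta-\mu\xi),\qquad
\|Jg\|^2\approx\|g\|^2-\|\zeta\|^2+\frac{\|\zeta-\mu\xi\|^2}{\sigma^2}.
\]
By \eqref{eq:expansion}, if $C_0$ is large enough, then
\[
\E_wL\ge\int_{\mathcal B}L\varphi(g)\,dg\ge\Big(1-\frac\eta2\Big)\int_{\mathcal B}\frac{\det J}{(2\pi)^\ell}\,e^{-\|Jg\|^2/2}\,dg.
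\]
The last integral is the probability that a standard Gaussian vector of $\R^{2\ell}$ has squared norm at most $4\ell/\eta$. It is at least $1-\eta/2$ by Markov's inequality, which proves \eqref{eq:goal}.
\qed
\end{proof}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $X$ have TT-rank $(r_1,r_2)$, with $1\le s_1\le n_1-r_1$ and $1\le s\le m$. Let $q\ge1$, $p:=2qs_1m$, and $\tau:=\tau(\log p)$. If $N\ge p^C$, then there is a random tensor $Y$, with $\|\PT Y\|\ne0$ almost surely, on which the output of every $q$-product algorithm satisfies
\begin{equation}
\label{eq:main}
\omega(Y,\tilde Y)\le\sqrt\delta+C\min\big\{\sqrt\tau,(\delta\tau)^{1/4}\big\}
\end{equation}
with probability at least $0.99$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:hide} with $p^2$ in place of $p$ and $n:=\lceil p^{2C_0}\rceil$. For $C$ large enough, $N\ge s_1nm$. Let $\kappa:=2\tau/c_0$, and note that $\kappa\ge2\sqrt{\log2}/s\ge1/m$. Since $\tau(\log p^2)\le2\tau$, the hypotheses of the proposition hold, with an integer $d$, as soon as
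\begin{equation}
\label{eq:choice}
\gamma m\in\{1,2,\dots\},\qquad\Lambda\subseteq[\gamma,1-\gamma],\qquad(\max\Lambda)^2\kappa\le\gamma.
\end{equation}
In that case $d\ge n$ and, after enlarging $C_0$, the failure probability in Lemma~\ref{lem:null} is at most $2(3\sqrt m)^{m^2}e^{-n/2}\le0.001$.

Run a $q$-product algorithm on the tensor $Y_\Pi$ of Lemma~\ref{lem:embed}, and then compute $\rho:=\langle Y_\Pi,\tilde Y\rangle/\|\tilde Y\|$, with $\rho:=0$ if $\tilde Y=0$. This takes at most $s_1q+s_1^2\le p^2$ products with $\Pi$. We always have $\rho\le\|\PT Y_\Pi\|=\sqrt{s_1}\,\nu(\Pi)$. Hence the event $\rho\le\sqrt{s_1}(\sqrt\delta+9\sqrt\gamma)$ has probability at least $0.999$ under $\Prob_0$, by Lemma~\ref{lem:null}, and at least $0.997$ under $\Prob_1$, by Proposition~\ref{prop:hide}. Under $\Prob_1$, we also have $\|\PT Y_\Pi\|^2\ge s_1\min\Lambda$. Thus, with probability at least $0.99$ under $\Prob_1$,
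\begin{equation}
\label{eq:ratio}
\omega(Y_\Pi,\tilde Y)\le\frac{\sqrt\delta+9\sqrt\gamma}{\sqrt{\min\Lambda}}.
\end{equation}
It remains to obtain each of the two bounds in \eqref{eq:main} from a choice of $(\gamma,\Lambda)$, which will not depend on the algorithm.

The first bound is trivial if $\kappa>\frac18$, because $\omega(Y,\tilde Y)\le1$. Otherwise, let $\gamma$ be a multiple of $1/m$ in $[\kappa,2\kappa]$, and let $\Lambda:=[1-2\gamma,1-\gamma]$. Then $\gamma\le\frac14$, \eqref{eq:choice} holds, and the right-hand side of \eqref{eq:ratio} is $\sqrt\delta+O(\sqrt\tau)$.

The second bound follows from the first if $\kappa\le4\delta$, and it is trivial if $\delta\kappa>\frac14$. Otherwise, $\lambda_0:=\sqrt{\delta/\kappa}$ satisfies $2\delta\le\lambda_0<\frac12$. Then \eqref{eq:choice} holds for $\gamma:=\delta$ and $\Lambda:=[\lambda_0/2,\lambda_0]$, and the right-hand side of \eqref{eq:ratio} equals $10\sqrt2\,(\delta\kappa)^{1/4}=O((\delta\tau)^{1/4})$.
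\qed
\end{proof}

\begin{corollary}
\label{cor:main}
There is an absolute constant $c>0$ such that \eqref{eq:mult} and \eqref{eq:add} hold for every $X$ as in Theorem~\ref{thm:main}, every $\varepsilon\in(0,1]$, and every $q$-product algorithm.
\end{corollary}

\begin{proof}
If $p>N^{1/C}$, then both bounds hold for every $c\le1/C$. Otherwise, Theorem~\ref{thm:main} applies, and a guaranteed constant cannot exceed the right-hand side of \eqref{eq:main}.

If $(1+\varepsilon)\sqrt\delta$ is guaranteed, then $\tau\ge u:=\varepsilon^2\delta/C^2$. As $\tau=z+z^2$ with $z=\sqrt{\log p}/s$, and $u\le1$, we get $z\ge u/2$. That is, $\log p\ge\varepsilon^4s^4/(4C^4m^2)$.

If $\sqrt\delta+\varepsilon$ is guaranteed, then $\sqrt{\log p}+(\log p)/s=m\delta\tau\ge u'm$ with $u':=(\varepsilon/C)^4\le1$. One of the two terms is at least $u'm/2$. Since $s\le m$, either case gives $\log p\ge\varepsilon^8sm/(4C^8)$.
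\qed
\end{proof}

Three comments delimit these results. First, they bound a number of products, not the running time on a stored tensor. They cover \cite[Algorithm~1]{VOV} with any initialization, restarts, and stopping rule, provided that its SVDs are computed from such products. They also cover sketches of $Y^\Lu$ and methods that contract $Y$ with two vectors at a time. They do not cover products with $Y^\Ru$, which involve vectors of length $n_1n_2$ and of which $n_3$ reveal $Y$.

Second, some cap in terms of the long dimensions is unavoidable in \eqref{eq:mult} and \eqref{eq:add}, since $\min\{n_1,n_2n_3\}$ products also reveal $Y$. We have not optimized the exponent $c$, and the bounds are not informative when the three dimensions are comparable.

Third, \eqref{eq:mult} is void for $s=O(\sqrt m)$, and some restriction on $s$ is needed. Indeed, for $X=0$ and $(k_1,k_2)=(1,1)$, sphere coverings achieve a constant of order $\sqrt{(\log m)/m}$ with polynomially many SVDs \cite{HHJL}. Since $\delta\tau=O((\log p)/m)$, Theorem~\ref{thm:main} still limits the constant to $\sqrt\delta+O(((\log p)/m)^{1/4})$ for every $s$. For bounded $s$, $q$ and $s_1$ polynomial in $m$, and $N\ge p^C$, this leaves open the range between $m^{-1/2}$ and $m^{-1/4}$, up to logarithms.

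\section{Two Upper Bounds}
\label{sec:upper}
To place the lower bounds, we count the products used by two known strategies, both of which are instances of Algorithm~\ref{alg:upper}. The first is one iteration of \cite[Algorithm~1]{VOV} with an inexact SVD. The second is a search over a net.

\begin{algorithm}
\caption{Approximate projection from a list of starting subspaces}
\label{alg:upper}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon\in(0,1)$ and a finite set $\mathcal Q$ of orthogonal projections on $\R^{n_3}$
\FOR{$Q\in\mathcal Q$}
\STATE compute an admissible $U$ with $F(U,Q)\ge(1-\frac\varepsilon2)\max_{U'\text{ admissible}}F(U',Q)$
\STATE compute an admissible $V$ that maximizes $F(U,P_V)$
\ENDFOR
\ENSURE $Y_\parallel(U,V)$ for a computed pair with the largest $F(U,P_V)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Let $X$ be as in Theorem~\ref{thm:main}, $\varepsilon\in(0,1)$, and $q_0:=s_1\varepsilon^{-1/2}\log(2n_1n_2n_3)$. The constant $(1-\varepsilon)\sqrt\delta$ can be guaranteed with $2r_1+O(q_0)$ products, and the constant $1-\varepsilon$ with $2r_1+O((6/\varepsilon)^{sm}q_0)$ products.
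\end{proposition}

\begin{proof}
The matrices $X_1'^\top Y^\Lu$ and $Y^\Lu((X_2''\cdot X_3'')^\Lu)^\top$ cost $2r_1$ products and determine $Y_0$ and $B$. Given $U$, another $s_1$ products yield $U^\top\cdot Y$, and hence $Y_\parallel(U,V)$ for all $V$. This accounts for line~3 and for the output.

In line~2, $F(U,Q)$ is a nonnegative constant plus $\|U^\top M\|^2$, where $M:=P^\perp_{X_1'}[A,(Y\cdot Q)^\Lu]$ is viewed as a map into the range of $P^\perp_{X_1'}$. A product with $M$ or $M^\top$ costs one product with $Y^\Lu$ or its transpose. By \cite[Theorems~1 and~12]{MM}, $O(q_0)$ such products yield, with probability at least $0.99$, orthonormal vectors $z_1,\dots,z_{s_1}$ such that $\|M^\top z_i\|^2\ge\sigma_i(M)^2-\frac\varepsilon2\sigma_{s_1+1}(M)^2$ for all $i$. Summing over $i$ shows that this implements line~2. In each case below, success is needed for only one $Q$.

For the first claim, take $\mathcal Q:=\{Q_0\}$ with $Q_0:=P^\perp_{X_3''^\top}$. Every admissible pair satisfies $F(U',P_{V'})\le F(U',Q_0)$, and a uniform admissible $V'$ satisfies $\E P_{V'}=\delta Q_0$. Hence the computed pair satisfies
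\[
F(U,P_V)\ge\delta F(U,Q_0)\ge\delta\big(1-\tfrac\varepsilon2\big)\|\PT Y\|^2,
\]
and \eqref{eq:max} gives the claim.

For the second claim, let $\mathcal Q$ consist of the $P_{V'}$ with $V'$ in an $\frac\varepsilon2$-net of the admissible matrices that has at most $(6/\varepsilon)^{sm}$ points. Let $(\hat U,\hat V)$ attain the maximum in \eqref{eq:max}, and write $F(\hat U,P_V)=b+\|RV\|^2$, where $b\ge0$ and $R:=[B;(\hat U^\top\cdot Y)^\Ru]$ do not depend on $V$. If $V'$ is a net point nearest to $\hat V$, then $\hat V-V'=V''S$ with $V''$ admissible and $\|S\|_2\le\frac\varepsilon2$. Thus $\|R(\hat V-V')\|\le\frac\varepsilon2\|\PT Y\|$, and the triangle inequality gives $F(\hat U,P_{V'})\ge(1-\frac\varepsilon2)^2\|\PT Y\|^2$. The pair computed for $Q=P_{V'}$ therefore satisfies
\[
F(U,P_V)\ge\big(1-\tfrac\varepsilon2\big)^3\|\PT Y\|^2\ge(1-\varepsilon)^2\|\PT Y\|^2,
\]
and \eqref{eq:max} completes the proof.
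\qed
\end{proof}

For example, let $r_1$ and $s_1$ be bounded, fix $\delta\in(0,1)$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)\sqrt\delta<1$, and let $n_1=n_2=2^{m^2}$ with $m\to\infty$. By Corollary~\ref{cor:main} and Proposition~\ref{prop:upper}, the number of products needed to guarantee $(1-\varepsilon)\sqrt\delta$ is $O(m^2)$, whereas the number needed to guarantee $(1+\varepsilon)\sqrt\delta$ is $\exp(\Theta(m^2))$.

\end{document}
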